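# Muon with Nesterov Momentum on Smooth Convex Problems: The Exponent 4/3 and the Optimal Newton–Schulz Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical Muon combines Nesterov momentum with a few Newton–Schulz steps applied to the Frobenius-normalized momentum. Standard analyses show that these two choices do little harm. We determine what they gain on smooth convex problems with exact gradients. Consider $q\ge1$ steps of the classical cubic or quintic iteration, and let $A=(3/2)^q$ or $A=(15/8)^q$, respectively. With optimally tuned constant step size, momentum and weight decay, the worst-case error of the $K$-th iterate is
$$\frac{LR^2}{K\,\min\{A,\max(1,K/A)\}^{2/3}}$$
up to a factor $K^{o(1)}$. Here $L$ is the smoothness constant, $R$ bounds the initial point and a minimizer, and the matrices have a fixed number $d_0\ge5$ of rows and arbitrarily many columns. Muon therefore accelerates without restarts or any change to its normalization. Its best exponent is exactly $4/3$, attained when $A\approx\sqrt K$. The exponent falls to $1$ with Polyak momentum, with the exact polar factor, or at any fixed depth. The upper bound uses decoupled weight decay. The lower bounds hold with or without it, from the usual zero momentum buffer.

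## 1 Introduction

Muon [Jordan et al., 2024] moves a weight matrix along an approximate polar factor of its momentum. For the problem $\min f(X)$ over $X\in\mathbb R^{d_0\times n}$, $n\ge d_0$, its update with Nesterov momentum and decoupled weight decay is
$$
\begin{aligned}
\mathbf C_k&=\beta\mathbf C_{k-1}+\nabla f(X_k),\qquad \mathbf C_{-1}=0,\\
M_k&=\beta\mathbf C_k+\nabla f(X_k),\\
X_{k+1}&=(1-\eta\lambda)X_k-\eta\,\mathcal T_q(M_k).
\end{aligned}\tag{1}
$$
The map $\mathcal T_q$ applies $q$ Newton–Schulz steps to $M_k/\|M_k\|_F$. The Polyak variant takes $M_k=\mathbf C_k$.

Choudhury et al. [2026] analyze (1) with $\lambda=0$ for non-convex objectives and heavy-tailed noise. Their rate is optimal, but up to logarithms it is also attained with Polyak momentum. Their bounds are best for the exact polar factor, and they leave the choice of $q$ open. This raises two questions. Does the Nesterov correction make Muon faster? How accurately should the polar factor be computed?

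On smooth non-convex functions, momentum cannot improve the deterministic worst-case rate [Carmon et al., 2020]. We therefore turn to smooth convex functions, where it classically improves $1/K$ to $1/K^2$ [Nesterov, 1983]. In this setting the two questions are linked: the gain from Nesterov momentum is determined by the inexactness of the polar step.

**Table 1.** Analyses of Muon and related methods.

| Paper | Objectives | Method | Conclusion |
|---|---|---|---|
| Choudhury et al. [2026] | smooth non-convex, stochastic | (1), $\lambda=0$ | inexactness worsens the constants |
| Li and Tsuchiya [2026] | nonsmooth non-convex, stochastic | fixed normalization, random query points | logarithmic depth suffices for convergence |
| Kovalev [2026] | smooth convex, stochastic | accumulated matrix preconditioner | optimal accelerated rate |
| **This paper** | smooth convex, deterministic | (1) | matching exponents at every depth; best rate $K^{-4/3+o(1)}$ |

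**Main Contributions.** All results assume exact gradients, constant hyperparameters, fixed $d_0$ and the two classical polynomials. The lower bounds use $d_0\ge5$ and $O(K)$ columns.

- *Acceleration.* With $A\approx\sqrt K$, $1-\beta\approx K^{-5/6}$ and $\lambda=1/(2R)$, the last iterate of (1) has error $LR^2K^{-4/3+o(1)}$. The parameters do not depend on $L$ (Theorem 3.4).
- *A matching lower bound at every depth.* No tuning improves the exponent $4/3$. Up to the factor $K^{o(1)}$, the optimal error decreases geometrically in $q$ until $A\approx\sqrt K$, then increases geometrically until $A\approx K$ (Theorem 3.2).
- *Both ingredients are necessary.* Polyak momentum at any depth, and Nesterov momentum with the exact polar factor, have worst-case error $\Omega(LR^2/K)$ (Theorem 3.5).

**Related Works.** Shulgin et al. [2025] and Kim and Oh [2026] treat finite depth as an error to be controlled. Gonon et al. [2026] and Shulgin et al. [2026] show that it can help on quadratics. Closest to this paper, Li and Tsuchiya [2026] identify finite Newton–Schulz with the gradient of a smoothed nuclear norm and find a trade-off in the depth. We use their potential. Their algorithm normalizes by a fixed constant, whereas the exponents here come from normalizing by $\|M_k\|_F$.

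Our one-step inequality combines the optimistic view of acceleration [Cutkosky, 2019; Joulani et al., 2020] with an energy of the kind used for Lion [Chen et al., 2024]. The link between weight decay and Frank–Wolfe appears in Pethick et al. [2025]. Like Goujaud et al. [2023] for the unnormalized heavy-ball method, we prove lower bounds by prescribing a trajectory and interpolating it [Taylor et al., 2017]. Ma and Zhang [2026] treat heavy ball with general schedules. Our constructions also draw on the sensitivity of accelerated methods to inexact gradients [Devolder et al., 2014].

## 2 Inexact Polar Decomposition as Smoothing

Let $\varphi(x)=\frac12(3x-x^3)$ or $\varphi(x)=\frac18(15x-10x^3+3x^5)$. Write $p$ for its $q$-fold iterate, extended by $p(s)=1$ for $s\ge1$, and set $A=p'(0)=\varphi'(0)^q$. Scalar functions act on matrices through their singular values. Thus $\mathcal T_q(M)=p(M/\|M\|_F)$, with $\mathcal T_q(0)=0$. The case $q=A=\infty$ denotes the exact polar factor.

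With a frozen normalization, the update is the gradient of a convex potential, as observed by Li and Tsuchiya [2026].

**Proposition 2.1.** *Let $1\le q<\infty$. Set $\Psi_\delta(Z)=\sum_i\int_0^{\sigma_i(Z)}p(s/\delta)\,ds$ for $\delta>0$, and $\Psi_0=\|\cdot\|_*$. Each $\Psi_\delta$ is convex, and $\Psi_{t\delta}(tZ)=t\Psi_\delta(Z)$ for $t\geq 0$. For $\delta>0$, the gradient $p(Z/\delta)$ is $(A/\delta)$-Lipschitz in the Frobenius norm. For $0\le\delta\le\delta'$,*
$$0\le\Psi_\delta-\Psi_{\delta'}\le\frac{d_0}{A}(\delta'-\delta).$$

The map $\mathcal T_q$ itself is not a gradient, because its normalization moves with its argument. Its circulation around a closed loop can be of order $1/A$.

**Proposition 2.2.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $1\le q<\infty$, $\sigma\in[1,1.01]$, $\xi,\nu\in[0,\epsilon_0]$ and $D=\operatorname{diag}(\sigma,2+\xi,1-\xi,\nu/A)$. For fixed $\sigma$, write*
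$$\alpha=A\langle\mathcal T_q(D),dD\rangle=\alpha_1\,d\xi+\alpha_2\,d\nu .$$
*Then $\alpha_1,\alpha_2$ and their first derivatives in $(\sigma,\xi,\nu)$ are bounded by $C$, and $\partial_\xi\alpha_2-\partial_\nu\alpha_1\le-c\nu$.*

Increasing the depth thus weakens the circulation but makes the potential less smooth. Either effect can sustain oscillations of the iterates.

## 3 Main Theoretical Results

Throughout, $a=1-\beta\in(0,1]$ and $b=\eta\lambda\in[0,1]$.

**Assumption 3.1.** The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm. It has a minimizer $X_\star$, with value $f_\star$, and $\|X_0\|_{\rm op},\|X_\star\|_{\rm op}\le R$.

The optimally tuned worst-case error of (1) is
$$\mathcal E_q(K)=\inf_{\eta,\beta,\lambda}\ \sup_{n,f,X_0}\ \big(f(X_K)-f_\star\big),$$
where the supremum runs over all instances satisfying Assumption 3.1. Define
$$\varrho_q(K)=\min\{A,\max(1,K/A)\}^{2/3}.$$

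**Theorem 3.2.** *Let $d_0\ge5$, $K\ge2$ and $q\in\{1,2,\dots,\infty\}$. Then*
$$c\,\frac{LR^2}{K\varrho_q(K)}\ \le\ \mathcal E_q(K)\ \le\ Ce^{C\sqrt{\log K}}\,\frac{LR^2}{K\varrho_q(K)},$$
*where $c>0$ is absolute and $C$ depends only on $d_0$. In particular,*
$$\inf_{q\ge1}\mathcal E_q(K)=LR^2K^{-4/3+o(1)}.$$
*For Polyak momentum, the same two bounds hold with $\varrho_q(K)$ replaced by $1$.*

### 3.1 Warm-up: Analysis without Momentum

With $\beta=0$ the two variants coincide, and the Frank–Wolfe argument applies.

**Proposition 3.3.** *Under Assumption 3.1, take $\beta=0$, $\lambda=1/(\sqrt{d_0}R)$ and $b=(\log K)/K$, where $K\ge2$. For every $q$, $f(X_K)-f_\star\le CLR^2(\log K)/K$, where $C$ depends only on $d_0$.*

### 3.2 Analysis for Nesterov Momentum

**Theorem 3.4.** *There are constants $A_0,K_0,C$, depending only on $d_0$, such that the following holds under Assumption 3.1. Let $K\ge K_0$, $A_0\le A<\infty$, $\lambda=1/(2R)$, $b=(\log K)^3/K$ and*
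$$\max\{2b,A^{-5/3}\}\le a\le 1/10 .$$
*Then the iterates of (1) satisfy*
$$f(X_K)-f_\star\le Ce^{C\sqrt{\log K}}\,L\eta^2\Big(\frac{aA}{b}+\sqrt{\frac Aa}\Big).$$

The proof follows an energy made of the objective gap and the potential of the buffer. The condition $a\ge A^{-5/3}$ controls the circulation of $\mathcal T_q$. The remaining gains in energy occur when the momentum is below order $AL\eta$, where the potential is too sharply curved. The main step, Lemma C.2, shows by a multiscale argument that such times are rare while the energy is high.

### 3.3 Lower Bounds

**Theorem 3.5.** *Let $d_0\ge5$, $K\ge2$, $n\ge\max\{d_0,5K+10\}$ and $q\in\{1,2,\dots,\infty\}$. Fix any $\eta>0$, $\beta\in[0,1)$ and $\lambda\in[0,1/\eta]$. Some instance satisfying Assumption 3.1 has*
$$f(X_K)-f_\star\ge c\,\frac{LR^2}{K\varrho_q(K)},$$
*where $c>0$ is absolute. For Polyak momentum, some instance has $f(X_K)-f_\star\ge cLR^2/K$.*

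There are two main constructions. In the first (Lemma C.6), a large rotating momentum shares a row with a coordinate that must travel far, so normalization slows that coordinate down. The rotation is sustained first by a rapidly changing row and then by the circulation in Proposition 2.2. In the second (Lemma C.7), the iterate swings back and forth and regains its lost energy at each turning point. These constructions match the two terms of Theorem 3.4.

## 4 Conclusion

In the deterministic smooth convex model of Section 3, Muon's optimal exponent is $4/3$, strictly between those of gradient descent and Nesterov's method. Reaching it requires both Nesterov momentum and an inexact polar step, with depth about $\frac12\log K/\log\varphi'(0)$. Orthogonalizing much more accurately worsens the worst-case rate, even if the extra steps are free.

# Appendix

## A Preparation Lemmas

**Units.** Multiplying $f$ by a positive constant does not change the iterates. Replacing $X$ by $X/\eta$ and $f$ by $f(\eta\,\cdot)/(L\eta^2)$, we assume $L=\eta=1$ in all proofs. The radius $R$ is then measured in steps, and the ratio of the error to $LR^2$ is unchanged.

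**Lemma A.1.** *For $1\le q<\infty$, the function $p$ is increasing and concave on $[0,1]$, with $p(0)=0$ and $p(1)=1$. On this interval,*
$$p(s)\ge s,\qquad 1-p(s)\le e^{-As},\qquad A(1-2A^2s^2)\le p'(s)\le A(1-s^2).$$

*Proof.* We have $\varphi'(x)=\varphi'(0)(1-x^2)^r$ with $r=1$ or $2$. This gives monotonicity, concavity and $p(s)\ge s$. The derivative bounds follow from the chain rule, since the $t$-th iterate is at most $\varphi'(0)^ts$ and $\sum_{t<q}\varphi'(0)^{2t}\le A^2$.

The quantity $1-\varphi(x)$ equals $(1-x)^2(1+\frac x2)$ or $(1-x)^3(1+\frac98x+\frac38x^2)$. By the binomial series, the last factors are at most $(1-x)^{-1/2}$ and $(1-x)^{-9/8}$. Hence $1-\varphi(x)\le(1-x)^{\varphi'(0)}$, and iteration gives $1-p(s)\le(1-s)^A$. ∎

For points $x_k$, vectors $g_k$ and values $\phi_k$, define the *slack*
$$Q_{ij}=\phi_i-\phi_j+\langle g_j,x_j-x_i\rangle .$$

**Lemma A.2** (Taylor et al., 2017). *If finitely many triples satisfy $Q_{ij}\ge\|g_i-g_j\|^2/(2L')$ for all $i,j$, then some convex $L'$-smooth function has value $\phi_k$ and gradient $g_k$ at each $x_k$.*

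We say that the values follow the *trapezoid rule* if $\phi_{k+1}-\phi_k=\frac12\langle g_k+g_{k+1},x_{k+1}-x_k\rangle$.

**Lemma A.3.** *If the trapezoid rule holds between $i$ and $j$, then $Q_{ij}$ equals $(i-j)^2/2$ times a weighted average of the numbers $\langle g_{k+1}-g_k,x_{l+1}-x_l\rangle$ with $\min(i,j)\le k,l<\max(i,j)$.*

*Proof.* For $i>j$, we have $Q_{ij}=\sum_{l=j}^{i-1}\langle\frac12(g_l+g_{l+1})-g_j,\,x_{l+1}-x_l\rangle$. Expand the first argument into increments of $g$. The case $i<j$ is symmetric. ∎

## B Missing Proofs of Section 2

**Proof of Proposition 2.1.** A spectral sum of a differentiable, even, convex function is convex, and its gradient is the singular-value map of the derivative [Lewis, 1995]. A real Lipschitz function vanishing at zero induces a singular-value map with the same Frobenius Lipschitz constant [Andersson et al., 2016]. Homogeneity is immediate. With $s_i=\sigma_i(Z)/\delta$, Lemma A.1 gives
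$$-\partial_\delta\Psi_\delta(Z)=\sum_i\int_0^{s_i}\big(p(s_i)-p(t)\big)\,dt\in[0,d_0/A].\qquad∎$$

**Proof of Proposition 2.2.** Let $s_1,\dots,s_4$ be the diagonal entries of $D/\|D\|_F$. Then $\alpha_1=A(p(s_2)-p(s_3))$ and $\alpha_2=p(s_4)$. For small $\epsilon_0$, we have $s_3\ge1/3$, $s_2-s_3\ge1/3$ and $s_4\asymp\nu/A$.

For $s\ge1/3$, Lemma A.1 and concavity give $1-p(s)\le e^{-A/3}$ and $p'(s)\le6e^{-A/6}$. Together with $p'\le A$, this proves the upper bounds. Differentiating and using $p'(s_2)\le p'(s_3)$,
$$
\begin{aligned}
\partial_\xi\alpha_2-\partial_\nu\alpha_1&=-\frac{s_4}{\|D\|_F}\big[(s_2-s_3)p'(s_4)-s_2p'(s_2)+s_3p'(s_3)\big]\\
&\le-\frac{s_4(s_2-s_3)}{\|D\|_F}\big(p'(s_4)-p'(s_3)\big).
\end{aligned}
$$
Finally, $p'(s_4)-p'(s_3)\ge A(1/9-2\epsilon_0^2)$ by Lemma A.1. ∎

## C Auxiliary Lemmas

### C.1 Lemmas for the Upper Bound

Assume the hypotheses of Theorem 3.4. Constants in this subsection depend only on $d_0$. Write
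$$F(Y)=f(Y)-f_\star,\qquad F_k=F(X_k),\qquad g_k=\nabla f(X_k),\qquad U_k=\mathcal T_q(M_k),$$
$$\delta_k=\|M_k\|_F,\qquad \kappa_k=\|\mathbf C_k\|_*,\qquad e_k=\|g_{k+1}-g_k\|_F,\qquad \gamma=d_0/A .$$
By induction, $\|X_k\|_{\rm op}\le1/b$. Hence $\|X_{k+1}-X_k\|_{\rm op}\le2$ and $e_k\le2\sqrt{d_0}$. Also $\|g_k\|_F^2\le2F_k$.

Set $U_\star=-bX_\star$, so that $\|U_\star\|_{\rm op}\le1/2$. For $k\ge1$, define the energy
$$W_k=F_k+H_k,\qquad H_k=\Psi_{\delta_{k-1}}(\mathbf C_k)-\langle\mathbf C_k,U_\star\rangle .$$
Since $\mathbf C_k=M_{k-1}+g_k-g_{k-1}$, we have $\delta_{k-1}\le\kappa_k+e_{k-1}$. For large $A_0$, Proposition 2.1 gives
$$\kappa_k/4-1\le H_k\le3\kappa_k/2.\tag{2}$$
Call time $k$ a *stall* if $\kappa_k\le4\sqrt{d_0}A$. Let $\#J$ be the number of stalls in an integer interval $J$, and let $|J|$ be its cardinality.

**Lemma C.1.** *There is a constant $C_*$ such that, for $1\le j<k$,*
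$$W_k-W_j\le\sum_{i=j}^{k-1}\Big(C_*aA-bW_i-\frac a{16}\kappa_i\Big)+C_*\,\#(j,k]+C_*\big(A+\sqrt{F_j}\big).$$

*Proof.* Smoothness and convexity give $f(X_i)\ge f(X_{i+1})+\langle g_{i+1},X_i-X_{i+1}\rangle+e_i^2/2$. Combine this with the convexity inequality at $X_\star$, using weights $1-b$ and $b$:
$$F_{i+1}\le(1-b)F_i-\langle g_{i+1},U_i-U_\star\rangle-\tfrac38e_i^2 .$$

We have $U_i\in\partial\Psi_{\delta_i}(M_i)$, $\beta\mathbf C_i=M_i-g_i$ and $\mathbf C_{i+1}=M_i+g_{i+1}-g_i$. Therefore
$$\Psi_{\delta_i}(\mathbf C_{i+1})\le\Psi_{\delta_i}(\beta\mathbf C_i)+\langle g_{i+1},U_i\rangle+\min\Big\{\frac{Ae_i^2}{2\delta_i},\,4d_0\Big\},$$
where the minimum is read as $4d_0$ if $\delta_i=0$. If $\delta_i\ge2A$, the minimum is at most $e_i^2/4$. Otherwise $i+1$ is a stall.

Since $M_i-\beta M_{i-1}=g_i+\beta(g_i-g_{i-1})$, Proposition 2.1 also gives
$$\Psi_{\delta_i}(\beta\mathbf C_i)\le\beta\Psi_{\delta_{i-1}}(\mathbf C_i)+\gamma(\|g_i\|_F+e_{i-1}).$$
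Add the three displays. Using (2), $b\le a/2$ and $\gamma=O(aA)$, we obtain
$$W_{i+1}-W_i\le-bW_i-\frac a8\kappa_i-\frac{e_i^2}8+\gamma\|g_i\|_F+O(aA)+4d_0\,\#\{i+1\}.\tag{3}$$

It remains to bound the sum of the terms $\gamma\|g_i\|_F$. Put $P=3\lceil96\gamma/a\rceil$. Then $aP\le1/2$ for large $A_0$. The condition $a\ge A^{-5/3}$ gives $P=O(A^{2/3})$ and $\gamma^2P^2=O(aA)$.

Consider $P$ consecutive indices. Let $i_1$ and $i_2$ minimize $\kappa_i$ over the first and last thirds. In the identity
$$\mathbf C_{i_2}-\beta^{i_2-i_1}\mathbf C_{i_1}=\sum_{i_1<i\le i_2}\beta^{i_2-i}g_i,$$
the weights sum to at least $P/6$. Every gradient in the group is within $\sum e_i$ of the corresponding weighted average. Summing over the group,
$$\gamma\sum\|g_i\|_F\le\frac{18\gamma}P\sum\kappa_i+\gamma P\sum e_i\le\sum\Big(\frac a{16}\kappa_i+\frac{e_i^2}8+2\gamma^2P^2\Big).$$
Split $[j,k)$ into such groups and an initial remainder shorter than $P$. The remainder contributes at most $\gamma P(\|g_j\|_F+2\sqrt{d_0}P)=O(\sqrt{F_j}+A)$. Summing (3) finishes the proof. ∎

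Set
$$\epsilon=10^{-3},\qquad T=\lceil(\log K)/a\rceil,\qquad \ell=\lceil\sqrt{\log K}\rceil,\qquad E_*=\Lambda\Big(\frac{aA}b+\sqrt{\frac Aa}\Big),$$
where $\Lambda=Ce^{C\ell}$ for a sufficiently large $C$. For $E\ge E_*$, put $\tau=A\log K+\sqrt E$. Since $a\ge b$ and $aA^3\ge1$,
$$\tau\le\Lambda^{-1/3}E,\qquad \tau T\le\Lambda^{-1/3}E^2.\tag{4}$$
If $W_j\le2E$ and $j<k\le j+T$, Lemma C.1 gives
$$W_k-W_j\le C_*\,\#(j,k]-\frac a{16}\sum_{i=j}^{k-1}\kappa_i+O(\tau).\tag{5}$$

For any point $Y$, let $V_i=\langle\mathbf C_i,X_i-Y\rangle$. Convexity gives $V_i\ge\beta V_{i-1}-2\kappa_{i-1}+F_i-F(Y)$. Thus
$$V_k-\beta^{k-j}V_j\ge\sum_{i=j+1}^k\beta^{k-i}\big(F_i-F(Y)-2\kappa_{i-1}\big).\tag{6}$$

**Lemma C.2** (Stalls are rare). *Let $E\ge E_*$ and $|J|\le T+1$. Suppose some point $Y$ satisfies $\|X_i-Y\|_{\rm op}\le2T$ and $F(Y)+\epsilon E\le W_i\le2E$ for all $i\in J$. Then $C_*\,\#J\le\epsilon E/100$.*

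*Proof.* Define $h_r=100^{-r}\epsilon E/7$ for $0\le r\le\ell$, and $B=\lfloor h_\ell/(32C_*)\rfloor$. By (4), $\tau/h_\ell$ is as small as needed. Suppose $\#J\ge B$, and shorten $J$ so that $\#J=B$. Then (5) gives
$$W_s\le W_i+h_\ell/16\qquad\text{for } i\le s \text{ in } J.\tag{7}$$

*A length estimate.* Let $I=[j,k]\subseteq J$ have stalls as endpoints, with $\kappa_i\le h_r$ throughout. Suppose a point $Y'$ satisfies $W_i\ge F(Y')+7h_r$ and $\|X_i-Y'\|_{\rm op}\le2D$ on $I$, where $D\le T+1$.

By (2), each bracket in (6), applied to $Y'$, is at least $7h_r/2$. The left side is $O(AD)$. Hence $\min\{k-j,1/a\}=O(AD/h_r)$. Since $AD=O(\tau/a)$ and $\tau/h_r$ is small, the minimum equals $k-j$. Convexity also gives $h_r\le F_j-F(Y')=O(\sqrt E\,D)$. Together these show
$$|I|\le\xi D,\qquad\text{for a common }\xi=O(\tau/h_\ell).\tag{8}$$

*Blocks.* An *$r$-block* is a maximal subinterval of $J$ whose endpoints are stalls and on which $\kappa_i\le h_r$. Each stall lies in exactly one $r$-block for each $r$, and these blocks are nested. The last $0$-block has at most $\xi T$ elements, by (8) with $Y'=Y$. Discard it and all blocks inside it.

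For a remaining $r$-block $I$, let $\bar I$ extend $I$ up to, but not including, the next stall. By maximality, some $s\in\bar I\setminus I$ has $\kappa_s>h_r$. By (2) and (7), $F_s\le W_i-h_r/8$ for every $i\in I$. If $r<\ell$, applying (8) with $Y'=X_s$ shows that every $(r+1)$-block in $I$ has at most $\xi|\bar I|$ elements.

*Counting.* Call $I$ *thin* if $|I|\le e^\ell\xi|\bar I|$. If $I$ is not thin, its blocks at the next level have fewer than $e^{-\ell}|I|$ elements. Since $|J|\le K\le e^{\ell^2}$, this cannot happen $\ell$ times in succession. So every remaining stall lies in a thin block.

The maximal thin blocks have disjoint extensions. Therefore $B\le\xi T+e^\ell\xi(T+1)$, which gives $E^2=O(e^\ell10^{4\ell}\tau T)$. This contradicts (4). Hence $\#J<B$. ∎

**Lemma C.3.** *Let $E\ge E_*$, $j\ge1$ and $W_j\le E$. There is $k\in(j,\,j+T+\lceil1/b\rceil]$ such that $W_k\le(1-\epsilon)E$ and $W_i\le2E$ on $[j,k]$.*

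*Proof.* Let $k_*>j$ be the first time at which $W$ lies outside $((1-\epsilon)E,(1+4\epsilon)E]$. By (5), one step increases $W$ by $O(\tau)$. So $W_i\le2E$ up to time $k_*$.

*Step 1: $W_k\le(1+3\epsilon)E$ for $j\le k\le\min\{k_*,j+T\}$.* Suppose this fails at $k$. Let $j'<k$ be the last time with $W_{j'}\le(1+2\epsilon)E$. Lemma C.2 applies to $(j',k]$ with $Y=X_j$, because $F_j\le E+1$. Then (5) gives $W_k-W_{j'}<\epsilon E$, a contradiction.

*Step 2: there is no stall $k$ with $j+T<k<k_*$.* Suppose there is one. Apply (6) on $J=[k-T,k]$ with $Y=X_\star$. The left side is $O(A/b+E/(Kb))\le E/(10a)$. Since $F_i\ge(1-\epsilon)E-3\kappa_i/2$ on $J$, it follows that
$$a\sum_{i\in J}\beta^{k-i}\kappa_i\ge E/5 .$$
In particular, some $s\in J$ has $\kappa_s\ge E/5$, and hence $F_s\le(1-2\epsilon)E$. Lemma C.2 applies with $Y=X_s$. Now (5) gives
$$W_k-W_{k-T}\le-E/80+\epsilon E/100+O(\tau)<-5\epsilon E .$$
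This is impossible, since both values lie in an interval of length $5\epsilon E$.

*Step 3.* For $j+T\le k\le k_*$, the first two steps and Lemma C.1 give
$$W_k\le(1+3\epsilon)E-(k-j-T)\,bE/2+O(\tau).$$
Here we used $bE\ge\Lambda aA$. So the exit is downward and occurs within the stated time. ∎

### C.2 Lemmas for the Lower Bound

Constants in this subsection are absolute unless a dependence is stated. It suffices to construct functions with an absolute smoothness constant, since we may divide by it. Different rows always use disjoint columns. Each row of $\mathcal T_q(M)$ is then parallel to the same row of $M$ and has length $p(\text{row norm}/\|M\|_F)$.

A *slow coordinate of slope $\chi\le R/4$* is an extra entry $y$ in the first row, starting at $0$. It contributes a separate convex $1$-smooth summand, minimized at $R/2$, whose derivative is $-\chi$ for $y\le R/4$. While $y\le R/8$, this summand has gap at least $\chi R/8$, and its momentum has magnitude at most $\chi\min\{k+2,1/a\}$.

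**Lemma C.4.** *For either momentum rule, some instance has error $\Omega(\min\{1,R\}^2)$. If also $1\le R\le2K$ and $a\ge1/N_0$, some instance has error $\Omega(R^2/K)$, with a constant depending on $N_0$.*

*Proof.* Let $r=\min\{1,R\}$. Use one entry $x$, starting at $0$. Let the derivative be $r$ for $x\ge-r/8$, be $-r$ for $x\le-3r/8$, and be linear in between. By induction,
$$\mathbf C_k=(-1)^kr\,\frac{1-(-\beta)^{k+1}}{1+\beta},\qquad x_k=\frac{(-1)^k-(1-b)^k}{2-b}.$$
Indeed, both momenta have sign $(-1)^k$, while $x_k\ge0$ for even $k$ and $x_k\le-1/2$ for odd $k$. This proves the first claim.

For the second, add a slow coordinate of slope $\chi=cR/K$. The ratio of the slow momentum to the other momentum is at most $\chi N_0^2$ in magnitude, and this magnitude converges geometrically. So the step lengths $\zeta_k$ of $x$ satisfy $|1-\zeta_\infty|+\sum_k|\zeta_k-\zeta_\infty|=O(\chi^2)$, with a constant depending on $N_0$. For small $c$, the alternation persists and $y\le R/8$ up to time $K$. ∎

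For the rest of this subsection, assume
$$R<2K,\qquad b<2/R,\qquad N:=\lfloor\min\{1/a,\epsilon_1R\}\rfloor\ge N_0.\tag{9}$$
The constant $\epsilon_1$ is sufficiently small and $N_0$ is sufficiently large. Both are fixed after all other constants. Then $aN\le1$, $bN\le2\epsilon_1$, $N\le K$ and $\beta\ge1/2$.

**Prescribing momenta.** A sequence of momenta determines the iterates. It is produced by the gradients
$$\tilde g_k=M_k-\beta M_{k-1}\quad\text{(Polyak)},\qquad g_k=\sum_{l\ge0}\pi_l\,\tilde g_{k-l}\quad\text{(Nesterov)},\tag{10}$$
where $\pi_l=\beta^l/(1+\beta)^{l+1}$ and terms with negative index vanish. The weights sum to one, with $\pi_0\ge1/2$ and $\pi_l\le2^{-l}$. If a function has these gradients at these iterates, Muon follows the prescribed trajectory.

Let $v$ be a smooth curve in a Hilbert space with $\langle v(s),v(t)\rangle=e^{-(s-t)^2}$. Define
$$m_k=\min\{k+1,N\},\qquad t_0=0,\qquad t_k-t_{k-1}=h_k=4/\sqrt{m_k},\qquad u_k=v(t_k),$$
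with $m_{-1}=0$. Only $u_0,\dots,u_K$ enter an instance, and they fit in $\mathbb R^{K+1}$. Put
$$\Delta_{ij}=\min\{(i-j)^2,\max(m_i,m_j)\}.$$

**Lemma C.5** (Rotating momentum). *Let $x_0=0$ and $x_{k+1}=(1-b)x_k-\zeta_ku_k$, with arbitrary $\zeta_k\in[\zeta_*,1]$. Let $\tilde g_k,g_k$ be the gradients (10) for the momenta $m_ku_k$. Adjoin $x_{-1}=x_1/2$ with gradient zero. There is $\theta=\theta(\zeta_*)\in(0,1)$ such that the following hold when $\epsilon_1$ is small in terms of $\zeta_*$. The constants in (a) and the constant $C_0$ do not depend on $\zeta_*$.*

*(a) Both gradient sequences have norms $O(\sqrt{m_k})$ and increments $O(1)$. Moreover,*
$$\langle\tilde g_j,u_j\rangle=O(1),\qquad \sum_l\langle u_j,u_l\rangle=O(\sqrt{m_j}),\qquad \sum_l|\langle\tilde g_j,u_l\rangle|=O(m_j).$$

*(b) With values $\theta m_k$, the slack for $i,j\ge-1$ is at least $\theta\Delta_{ij}/2$ for $\tilde g$, and at least $\theta\Delta_{ij}/4-C_0$ for $g$.*

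*(c) For any $T$, we have $\langle g_{k+1}-g_k,x_{l+1}-x_l\rangle\ge\zeta_*$ whenever $|k-l|\le T$ and $m_k$ is large in terms of $T$.*

*Proof.* (a) Write $\tilde g_k=m_k(u_k-u_{k-1})+r_ku_{k-1}$, where $r_k=m_k-\beta m_{k-1}\in[0,2]$. This gives the norm bound and $\langle\tilde g_j,u_j\rangle=O(1)$. Taylor expansion gives
$$\tilde g_{k+1}-\tilde g_k=16v''(t_k)+(r_{k+1}-r_k)u_k+O(m_k^{-1/2}).\tag{11}$$
The bounds on norms and increments pass to $g$ by averaging.

The definition of $t_k$ yields
$$\frac{4|l-j|}{\sqrt{\max(m_j,m_l)}}\le|t_l-t_j|\le\frac{8|l-j|}{\sqrt{m_j}}.\tag{12}$$
Hence $\sum_le^{-|t_l-t_j|}=O(\sqrt{m_j})$. By the mean value theorem, $c_l:=\langle\tilde g_j,u_l\rangle$ satisfies $|c_l|=O(\sqrt{m_j}\,e^{-|t_l-t_j|})$. Both sums in (a) follow.

(b) Fix $j\ge0$ and let $w_l=e^{-(t_l-t_j)^2}$. For $l\ge j$,
$$c_l\ge m_jw_l\big(1-e^{-2h_j(t_l-t_j)-h_j^2}\big)>0 .$$
For $0\le l<j$, use $\beta m_{j-1}\ge\max\{m_j-2,m_j/4\}$ to get
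$$-c_l\ge w_l\big(\beta m_{j-1}e^{16(j-l)/m_j}-m_j\big)\ge2(j-l)w_l .$$
By (12), these imply $|c_l|=\Omega(1+|l-j|)$ when $|l-j|\le\sqrt{m_j}$.

Let $s_i=-\langle\tilde g_j,x_i\rangle$, so that $s_0=0$ and $s_{i+1}=(1-b)s_i+\zeta_ic_i$. For $0\le i\le j$, we have $s_i\le0$ and $|s_i|=O(m_je^{-(j-i)/\sqrt{m_j}})$. Since $bm_j\le2\epsilon_1$,
$$s_i-s_j=\sum_{l=i}^{j-1}\big(\zeta_l|c_l|-b|s_l|\big)\ge c_*\min\{(i-j)^2,m_j\}\tag{13}$$
for some $c_*=c_*(\zeta_*)\in(0,1)$. In particular, $|s_j|\ge c_*m_j/2$ if $j\ge1$.

For $i\ge j$,
$$s_{i+1}-s_j=(1-b)(s_i-s_j)+b|s_j|+\zeta_ic_i .$$
So $s_i-s_j$ grows quadratically for $\lfloor\sqrt{m_j}\rfloor$ steps. Afterwards it stays above the smaller of $|s_j|$ and the value reached. After decreasing $c_*$, the lower bound in (13) therefore holds for all $i\ge0$ and $j\ge1$, and for $(i,j)=(1,0)$. For $j=0$, the difference is always nonnegative.

Take $\theta=c_*/8$. The Polyak slack is $\tilde Q_{ij}=\theta(m_i-m_j)+s_i-s_j$. Its bound follows in four cases.

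- If $0\le i<j$, use $m_j-m_i\le\Delta_{ij}$.
- If $i>j\ge1$, use $m_i-m_j+\min\{(i-j)^2,m_j\}\ge\Delta_{ij}$.
- If $j\in\{-1,0\}$ and $i>j$, use $m_i-m_j\ge m_i/2$.
- If $i=-1$ and $j\ge0$, use $s_{-1}-s_j=\frac12(s_0-s_j)+\frac12(s_1-s_j)\ge c_*m_j/4$.

By (10), the Nesterov slack is a weighted average of $\tilde Q_{i,j-l}-\tilde Q_{j,j-l}$ over $0\le l\le j+1$. The weights are at most $2^{-l}$, and the first is at least $1/2$. Moreover,
$$0\le\tilde Q_{j,j-l}\le\langle\tilde g_j-\tilde g_{j-l},x_j-x_{j-l}\rangle=O(l^2),$$
because consecutive points are at distance at most $2$. This proves (b).

(c) Since $\langle v'',v\rangle=-2$, averaging (11) gives $\langle g_{k+1}-g_k,u_l\rangle\le-29$ for large $m_k$. If $b>0$, part (a) gives $\|x_l\|^2=O(\sqrt N/b)$. Hence $b\|x_l\|=O(\sqrt{\epsilon_1})$. Substitute $x_{l+1}-x_l=-\zeta_lu_l-bx_l$. ∎

**Lemma C.6.** *Under (9), some instance has error $\Omega(R^2/K)$ for Polyak momentum. For Nesterov momentum, some instance has error*
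$$\Omega\big(\min\{1,\max(A^{-2/3},A/N)\}\,R^2/K\big).$$

*Proof.* Give the first row the momentum $\mu m_ku_k$, for some $\mu\le1$. Add a slow coordinate of slope $\chi=\mu aNR/(200K)$. The ratio of the slow momentum to $\mu m_k$ is at most $R/(100K)$. So the slow coordinate stays below $R/100$ up to time $K$.

Suppose the remaining coordinates can be interpolated with value $\Omega(\mu N)$ at time $K$, and with value and gradient zero at $X_{-1}=X_1/2$. Then the error is
$$\Omega(\mu N+\mu aNR^2/K)=\Omega(\mu R^2/K),$$
because either $aN\ge1/2$ or $N\ge\epsilon_1R/2$. We have $X_0=0$, and the resulting minimizer has norm at most $R$.

For Polyak momentum, use only this row and take $\mu=1$. Lemma C.5(a,b), with $\zeta_*=1/2$, and Lemma A.2 finish the proof.

For Nesterov momentum, take $\mu=c_\mu\min\{1,\max(A^{-2/3},A/N)\}$. The constants
$$C_1,\quad T,\quad 1/\epsilon,\quad \Gamma,\quad C_2,\quad 1/c_\mu$$
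are chosen sufficiently large, in this order. In Steps 3–5, implied constants depend only on $C_1$.

*Step 1: the momenta.* Let $k_0$ be the first time with $\mu m_k\ge A$, and put $k_1=k_0+T$. If there is no such time, set $k_0=k_1=\infty$. When $k_0$ is finite, necessarily $\mu=c_\mu A^{-2/3}$. Apart from the slow coordinate, the five rows of $M_k/\mu$ are
$$m_ku_k,\qquad (2+\xi_k)m_ku_k,\qquad (1-\xi_k)m_ku_k,\qquad \frac{\nu_km_k}A\,\mathbf e_{\iota(k)},\qquad \omega_k\mathbf e_k,$$
where the $\mathbf e_k$ are orthonormal. We call the fifth row the *clock*. Set $\omega_k=\min\{C_1m_k,C_2/\sqrt\mu\}$ for $k<k_1$, and $\omega_k=0$ afterwards.

Set $\xi_k=\nu_k=0$ up to time $k_1$. Divide the later times into consecutive *pulses*, and let $\iota(k)$ number the current pulse. A pulse starting at time $s$ lasts $P=\lfloor m_s/(\Gamma A)\rfloor$ steps. During it, $(\xi_k,\nu_k)$ goes once around the boundary of $[0,\epsilon]^2$, starting at the origin. We use a fixed smooth parametrization, scaled by $\epsilon$ and evaluated at $(k-s)/P$, whose derivatives vanish at the corners. The orientation is chosen in Step 4. Since $m_s\ge A/\mu$, we have $P\ge\Gamma$ and $m_s\ge\Gamma^2$.

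By Lemma A.1, the step lengths along $u_k$ in the first three rows are at least $\zeta_*=1/(3C_1)$. Those of rows 2 and 3 differ by at most $e^{-A\zeta_*}$.

From now on, omit the slow coordinate and divide gradients and values by $\mu$. Write the gradient as
$$G_k=B_k+\Pi_k+G_k^{\rm c},\qquad B_k=(g_k,2g_k,g_k,0,0).$$
Here $g_k$ is from Lemma C.5, $\Pi_k$ comes from $\xi$ and $\nu$, and $G_k^{\rm c}$ comes from the clock.

*Step 2: the clock.* For $k<k_1$, we have $\|M_k\|_F\le5A$. By Lemma A.1, the clock's step length $\zeta_k$ satisfies $\omega_k\zeta_k\ge c\min\{C_1m_k,C_2^2\}$, with $c$ absolute. Its gradient and position are
$$G_j^{\rm c}=\pi_0\omega_j\mathbf e_j-\beta\sum_{l<j}\pi_{j-l}\,\omega_l\mathbf e_l,\qquad z_i=-\sum_{l<i}(1-b)^{i-1-l}\zeta_l\mathbf e_l .$$
Consider $Q^{\rm c}_{ij}=\langle G_j^{\rm c},z_j-z_i\rangle$.

If $i>j\ge0$, every coordinate contributes a nonnegative amount. Coordinate $j$ contributes $\pi_0\omega_j\zeta_j(1-b)^{i-1-j}$.

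If $0\le i<j$, coordinate $j-1$ contributes $\beta\pi_1\omega_{j-1}\zeta_{j-1}$. Only coordinates $l<i$ contribute negatively, with total magnitude $O(b\max_l\omega_l)=O(C_1\epsilon_1)$.

The case $i=-1$ is the average of $i=0$ and $i=1$. Thus $Q^{\rm c}_{ij}\ge-O(C_1\epsilon_1)$ always. With an absolute constant $c>0$, also
$$Q^{\rm c}_{ij}\ge c\min\{C_1m_j,C_2^2\}\qquad\text{if }0\le j<k_1\text{ and }0<|i-j|\le T.\tag{14}$$

*Step 3: the pulses.* Let dots denote backward differences. The Polyak counterpart $\tilde\Pi_k$ of $\Pi_k$ has rows $(0,\psi_k,-\psi_k,\psi'_k,0)$, where
$$\psi_k=\xi_{k-1}\tilde g_k+\dot\xi_km_ku_k,\qquad \psi'_k=A^{-1}(m_k\dot\nu_k+r_k\nu_{k-1})\,\mathbf e_{\iota(k)} .$$
A time at which two pulses meet is assigned to the earlier one. The first and second differences of $\xi,\nu$ are $O(\epsilon/P)$ and $O(\epsilon/P^2)$. Therefore
$$\|\psi_{k+1}-\psi_k\|+\frac{\|\psi_k\|}{\sqrt{m_k}}=O\big(\epsilon(1+\Gamma^2A^2/m_k)\big),\tag{15}$$
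while $\|\psi'_k\|=O(\epsilon\Gamma)$ and $\|\psi'_{k+1}-\psi'_k\|=O(\epsilon)$.

The vector $\psi_k$ is paired only with the difference between the positions in rows 2 and 3. This difference is a combination of the $u_l$ with coefficients $O(A^{-2})$, and its increments have norm $O(A^{-2})$. Each coordinate of row 4 has magnitude at most the length of its pulse. Using Lemma C.5(a), we obtain for all indices
$$|\langle\Pi_{k+1}-\Pi_k,X_{l+1}-X_l\rangle|=O(\epsilon),\qquad |\langle\Pi_j,X_i\rangle|=O(\epsilon m_j).\tag{16}$$
These hold first for $\tilde\Pi$, and then for $\Pi$ by averaging.

*Step 4: the values.* Let $Q^B$ be the slack of $B$ with values $4\theta m_k$. Lemma C.5(b) gives
$$Q^B_{ij}\ge\theta\Delta_{ij}-4C_0.\tag{17}$$
Set $E^B_k=0$ for $k\le k_0$. Afterwards, choose it so that $4\theta m_k+E_k^B$ follows the trapezoid rule for $B$. Its increments are $\frac12(Q^B_{k,k+1}-Q^B_{k+1,k})$. They are $O(1)$, since both slacks are bounded below and their sum is $O(1)$.

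Let $E^\Pi_k$ start at zero and follow the trapezoid rule for $\Pi$. The values to be interpolated are
$$\phi_k=4\theta m_k+E_k,\qquad E_k=E_k^B+E_k^\Pi .$$
By (16) for $\tilde\Pi$, and because $bm_k\le1$,
$$
\begin{aligned}
E_{k+1}-E_k&=-\langle\tilde\Pi_k,\mathcal T_q(M_k)\rangle+O(1)\\
&=-\frac{m_k}A\big(\alpha_1\dot\xi_k+\alpha_2\dot\nu_k\big)+O(1).
\end{aligned}
$$
Here $\alpha$ is the form in Proposition 2.2, and $\sigma$ is the full norm of the first momentum row divided by $\mu m_k$.

During a pulse starting at $s$, the number $m_k$ changes by at most $P$, and $\sigma$ changes by $O(P/m_s)$. Freezing them and replacing the sum by an integral costs $O(P+\Gamma)=O(P)$. So the pulse changes $E$ by
$$-\frac{m_s}A\oint\alpha+O(P).$$
Green's theorem gives $|\oint\alpha|\ge c\epsilon^3$, and $m_s/A\ge\Gamma P$. For large $\Gamma$, the orientation therefore determines the sign of the change. Choose this sign opposite to that of $E_s$, and arbitrarily if $E_s=0$.

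Within each pulse, $E$ varies by $O(\epsilon m_s)$. Also $E_k=O(T)$ for $k_0\le k\le k_1$. By induction over the pulses,
$$|E_k|=O(\epsilon m_k)\qquad\text{for every }k.\tag{18}$$

*Step 5: the slack.* The total slack is $Q_{ij}=Q^B_{ij}+Q^{\rm c}_{ij}+Z_{ij}$, where
$$Z_{ij}=E_i-E_j+\langle\Pi_j,X_j-X_i\rangle .$$
Lemma A.3 and (16) give $|Z_{ij}|=O(|i-j|+\epsilon(i-j)^2)$. Equations (16) and (18) also give $|Z_{ij}|=O(\epsilon\max(m_i,m_j))$. We claim that $Q_{ij}=\Omega(\Delta_{ij})$ for $i\ne j$.

- If $j=-1$, then $Q_{ij}=\phi_i\ge\theta m_i$.
- If $|i-j|>T$, then $\Delta_{ij}\ge T$, as $N_0\ge T$. The two bounds on $Z$ give $|Z_{ij}|\le\theta\Delta_{ij}/4$. Apply (17).
- If $|i-j|\le T$ and $i,j\ge k_0$, the values follow the trapezoid rule for $B+\Pi$. Apply Lemma A.3, Lemma C.5(c) and (16).
- Otherwise $i,j<k_1$, so $Z_{ij}=E_i^B-E_j^B$. If $i,j\le k_0$, this vanishes, and (14) exceeds $4C_0$. In the remaining case, $Z_{ij}=O(T)$ and $m_j\ge1/c_\mu-T$. Then (14) exceeds $4C_0+|Z_{ij}|$.

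In the second and third cases, the clock's possible negative contribution is absorbed by taking $\epsilon_1$ small.

*Step 6: smoothness.* All constants are now fixed. Pulses occur only when $m_k\ge A/\mu$ and $\mu=c_\mu A^{-2/3}$. So the right side of (15) is $O(1+A\mu)=O(\mu^{-1/2})$. The clock gradient is also $O(\mu^{-1/2})$.

Thus $G_k$ has increments $O(\mu^{-1/2})$ and norm $O(\sqrt{m_k/\mu})$. It follows that
$$\|\mu G_i-\mu G_j\|_F^2=O(\mu\Delta_{ij})=O(\mu Q_{ij}).$$
Lemma A.2 applies to the gradients $\mu G_k$ and values $\mu\phi_k$ for $-1\le k\le K$. Finally, $\mu\phi_K\ge\mu\theta N$. ∎

**Lemma C.7** (Periodic swing). *There are absolute constants $A_1,c_1>0$ such that, under (9) and $A_1\le A\le c_1N$, some instance has error $\Omega(\sqrt{AN})$ for Nesterov momentum.*

*Proof.* Let $S=\lfloor\sqrt A\rfloor$. One of the two choices $P\in\{\lfloor\sqrt N\rfloor,2\lfloor\sqrt N\rfloor\}$ has $K/P$ within $1/3$ of an integer. Fix it. Then $aP^2\le4$ and $bP^2\le8\epsilon_1$, and $S\le P/100$ for small $c_1$.

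We construct times $0,\dots,P-1$ so that $\mathbf C_{P-1}=0$ and $X_P=-X_0$. Negating all points and gradients then completes a cycle of period $2P$. Call the last $S$ times of each half-period a *burst*. Fix a large constant $\omega$, and then take $A_1$ large.

*The gradients.* The first row is a scalar $y$. Let $\Phi$ be the even function with $\Phi(0)=0$ and
$$\Phi'(y)=\frac SPy+(y-P/2+2S)_+\qquad(y\ge0).$$
Its prescribed gradient is $g_k=\Phi'(y_k)+\varepsilon_k$. Here $\varepsilon_k=\varepsilon$ for $k>P-S$, and $\varepsilon_k=0$ otherwise.

The second row is a vector $z$. Its buffer is $\omega\mathbf e_k$ for $P-S\le k\le P-2$, and zero at the other times. Its gradient $g^z_k$ and its momentum vanish outside the burst. During the burst, its momentum has norm in $[\omega/2,3\omega]$.

*Closing the cycle.* Write $y_{k+1}=(1-b)y_k-\zeta_k$. Set $\zeta_k=1$ outside the burst. Inside it, let $\zeta_k$ range within $1/(100S)$ of $1$, except that $\zeta_{P-1}$ ranges within this distance of $-1$.

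Choose $y_0$ so that $y_P=-y_0$. Then $y_k=P/2-k+O(1)$, and $y_k-y_{k+1}\ge0.9$ for $k\le P-2$. Choose $\varepsilon$ so that
$$\sum_{k<P}\beta^{P-1-k}g_k=0.\tag{19}$$
The function $\Phi'$ is odd, increasing and $O(S)$ on this range. Hence $\sum_{k<P}\Phi'(y_k)=O(S)$. The weights in (19) change this sum by $O(aP^2S)=O(S)$. Thus $|\varepsilon|=O(1)$.

The gradient $g_k$ has the sign of $y_k$. While $g_k\ge0$, the first-row momentum $M^y_k$ is positive. Afterwards, (19) gives
$$M^y_k=\sum_{k<i<P}\beta^{k+1-i}|g_i|-|g_k| .$$
This is at least $1/2$ for $k\le P-2$, and at most $-S$ for $k=P-1$. In the burst it is $O(S^2)=O(A)$.

By Lemma A.1, the actual first-row steps in the burst are within $e^{-A/(7\omega)}\le1/(100S)$ of the required signs. Outside the burst, the momentum has rank one and the step is exactly $1$. So the map from assumed to actual steps is a continuous self-map of a box. Brouwer's theorem provides a fixed point.

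Finally, choose $z_0$ so that $z_P=-z_0$. Every coordinate of every $z_k$ is $O(1)$. Thus $\|X_0\|_{\rm op}=O(P)\le R$.

*Slack from the second row.* Its step lengths in a burst are at least $1-e^{-c\omega}$. First take the ideal case of unit steps with $a=b=0$. The directions are $\mathbf e_{P-S}$, then $(2\mathbf e_k-\mathbf e_{k-1})/\sqrt5$, and finally $-\mathbf e_{P-2}$.

For $j$ in the burst, direct substitution shows that $\langle g_j^z,z_j-z_i\rangle/\omega$ is at least $3/\sqrt5-1>1/3$ for $i>j$. For $i<j$, it is at least $2/\sqrt5$, except that it is zero when $j$ begins the burst. These statements cover all $i$ in the burst and in the two adjacent stretches between bursts.

Each $g_j^z$ has at most two nonzero coordinates. The actual inner products therefore differ from the ideal ones by $O(\omega(a+bP+e^{-c\omega}))$. So they are at least $\omega/4$, apart from the exceptional case. In that case only weight decay acts between the two times, and the inner product is $O(\omega bP)$.

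*Interpolation.* Assign the values $\Phi(y_k)+w_k$. Take $w_k=0$ outside bursts, $w_k=1/10$ at the first time of a burst, and $w_k=\omega/8$ at its other times. Adjoin the origin with value and gradient zero. The slack is
$$Q_{ij}=D_{ij}+\varepsilon_j(y_j-y_i)+\langle g^z_j,z_j-z_i\rangle+w_i-w_j,$$
where
$$D_{ij}=\Phi(y_i)-\Phi(y_j)-\Phi'(y_j)(y_i-y_j)\ge\tfrac14\big(\Phi'(y_i)-\Phi'(y_j)\big)^2 .$$
This settles pairs with neither index in a burst. All other gradient terms are bounded by constants. It therefore suffices to prove $Q_{ij}\ge D_{ij}/2+1/100$ for the remaining pairs of distinct indices.

If $i$ is in a burst and $j$ is not, this follows from $w_i\ge1/10$. Now let $j$ be in a burst, and put $t=|y_i-y_j|$. Since $\Phi''\ge1$ within $S/2$ of $y_j$, we have $D_{ij}\ge\frac12t\min\{t,S/2\}$.

- If $t\ge S$, then $D_{ij}/2$ dominates the other terms, which are $O(t+\omega)$.
- If $t<S$, then $i$ lies in the same burst or an adjacent stretch. Outside the exceptional case, $D_{ij}/2-|\varepsilon|t\ge-O(1)$, while the remaining terms sum to at least $\omega/8$.
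- In the exceptional case, $\varepsilon_j=0$ and $t\ge0.9$. Then $D_{ij}/2\ge1/5$, which suffices since $w_j=1/10$.

Lemma A.2 now gives the instance. By the choice of $P$, we have $|y_K|\ge P/7$. Its error is at least $\Phi(y_K)=\Omega(SP)$. ∎

## D Missing Proofs of Section 3

**Proof of Proposition 3.3.** Write $g_k=\nabla f(X_k)$ and $F_k=f(X_k)-f_\star$. Since $p(s)\ge s$ and $b\|X_\star\|_F\le1$,
$$\langle g_k,\mathcal T_q(g_k)\rangle\ge\|g_k\|_F\ge-b\langle g_k,X_\star\rangle .$$
Steps have Frobenius norm at most $2\sqrt{d_0}$. Smoothness and convexity give $F_{k+1}\le(1-b)F_k+2d_0$. Hence $F_K\le F_0/K+2d_0/b$. Now use $F_0\le2d_0R^2$ and $1/b=d_0R^2b$. ∎

**Proof of Theorem 3.4.** Initially $W_1=O(b^{-2})=O(K^2)$. After $O(\log K)$ applications of Lemma C.3, the energy is at most $E_*$. This takes $O((\log K)^2/b)$ steps, which is less than $K$ for large $K_0$. Repeated application with $E=E_*$ keeps the energy at most $2E_*$ thereafter. By (2), $F_K\le2E_*+1$. Restoring the units multiplies this by $L\eta^2$. ∎

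**Proof of Theorem 3.5.** Suppose first that $\min\{K,1/b\}\le R/2$. From $X_0=0$, we then have $\|X_K\|_{\rm op}\le R/2$. The function $\frac12\|X-X_\star\|_F^2$ with $\|X_\star\|_{\rm op}=R$ has error at least $R^2/8$.

Otherwise $R<2K$ and $b<2/R$. If $N<N_0$, then either $R<N_0/\epsilon_1$ or $a>1/N_0$, and Lemma C.4 gives error $\Omega(R^2/K)$. We may therefore assume (9). Lemma C.6 proves the Polyak bound.

For Nesterov momentum, note that
$$1/\varrho_q(K)=\max\{A^{-2/3},\min(1,A/K)^{2/3}\}.$$
Lemma C.6 gives the first term. It also gives error $\Omega(R^2/K)$ when $A<A_1$ or $A>c_1N$. In the remaining range, take the worse of the instances in Lemmas C.6 and C.7. Since $R<2K$, its error divided by $R^2$ is at least a constant times
$$\max\Big\{\frac A{NK},\frac{\sqrt{AN}}{K^2}\Big\}\ge\Big(\frac A{NK}\Big)^{1/3}\Big(\frac{\sqrt{AN}}{K^2}\Big)^{2/3}=\frac{(A/K)^{2/3}}K .$$
Every construction uses at most five rows and $5K+10$ columns. ∎

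**Proof of Theorem 3.2.** The lower bounds are Theorem 3.5. Proposition 3.3 gives the Polyak upper bound.

Let $b=(\log K)^3/K$. If $K<K_0$, $A<A_0$ or $A>1/(8b)$, then $\varrho_q(K)=O((\log K)^2)$, and Proposition 3.3 again suffices. Otherwise, apply Theorem 3.4 with
$$a=\max\{A^{-5/3},(b^2/A)^{1/3}\},$$
which is admissible for large $A_0$. For this choice,
$$\sqrt{A/a}\le\frac{aA}b=\frac1b\max\{1/A,\,Ab\}^{2/3}.$$
In the original units, $\eta=2Rb$. The error is thus at most $4Ce^{C\sqrt{\log K}}LR^2\,b\max\{1/A,Ab\}^{2/3}$. Absorbing logarithms proves the upper bound.

Finally, $\varrho_q(K)\le K^{1/3}$ for every $q$. This is attained up to a constant factor when $A$ is within a factor $\varphi'(0)$ of $\sqrt K$. ∎

## E Limitations

The results concern exact gradients, convex objectives, constant hyperparameters and the last iterate. They do not determine the best depth under stochastic or heavy-tailed noise. The upper bound needs positive weight decay and a bound on $R$. We have not optimized its dependence on $d_0$ or shown that the factor $e^{O(\sqrt{\log K})}$ is necessary. The hard instances depend on the hyperparameters and use a number of columns that grows with $K$. Non-monotone tuned polynomials, randomized low-rank sketches, an additive constant in the normalization, and Nesterov momentum with $q=0$ are not covered. We report no experiments.
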